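# Sharp Lower Bounds for Controlling a Large Balanced Heat Storage with One Level Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a controller has to observe in the heat storage model of Bäuerle and Döttling. Our controller sees only binary sensors mounted at fixed levels. The heat balance consists of centered i.i.d. noise with finite variance and a deterministic profile with bounded partial sums. We let the capacity $P$ and the horizon $T$ grow with $T/P^2\to\infty$. In this limit two sensors attain the cost of the optimal two-threshold policy. One sensor never does if the buying price exceeds the selling price.

Let $\rho$ be the smaller of the penalties for shortfall and overflow, divided by the price spread. If subsequently $\rho\to\infty$, the best one-sensor policy costs $\sqrt{\pi\ln\rho}+O(\sqrt{\ln\ln\rho})$ times the optimum. The lower bound holds for every sensor position and all randomized, history-dependent policies, and a timer policy attains it. For time-independent rules that use only the current reading, the factor is asymptotically $\ln\rho$. Without a sensor it is at least of order $\rho$.

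## 1. Introduction

A hot water tank need not report its exact state of charge. It may carry only a few temperature sensors, each of which tells whether the charge is above a fixed level. It is therefore natural to ask how many sensors good storage management requires.

Bäuerle and Döttling (2026) study a prosumer who trades heat with a district heating network before the next heat balance is known. Shortfalls are covered at an emergency price and overflowing heat is lost. They prove that it is optimal to keep the charge between two time-dependent thresholds, and they name systems with limited sensors as one intended use. Their policy, however, needs the exact charge. In this work we determine how far this requirement can be lowered.

More precisely, we consider a large tank whose supply and demand are balanced in the long run. With selling, buying and emergency prices $0<p_{\rm out}<p_{\rm in}<p_{\rm em}$, the relevant parameter is
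$$\rho=\frac{\min\{p_{\rm em}-p_{\rm in},\,p_{\rm out}\}}{p_{\rm in}-p_{\rm out}}.$$
It is large when the spread is small. Relative to the optimal policy with exact observations, the minimal costs in the large-tank limit are as follows.

| Information | Relative cost |
|---|---|
| two sensors | $1$ |
| one sensor, arbitrary memory | always $>1$, and $\sim\sqrt{\pi\ln\rho}$ as $\rho\to\infty$ |
| one sensor, no memory and no clock | $\sim\ln\rho$ as $\rho\to\infty$ |
| no sensor | at least $1+\rho/25$ |

These results have restrictions. The noise is i.i.d., the daily cycle is small compared with the capacity, and the limit in the capacity is taken before the limit in $\rho$. For fixed prices we determine the excess cost of one sensor only up to absolute constants.

*Related literature.* Two-sided threshold policies go back to cash balance models (Eppen and Fama, 1969) and to the control of Brownian motion (Harrison and Taksar, 1983). Our full-information benchmark is the classical regulator rate of Brownian motion reflected in an interval (Harrison, 1985). The use of test functions for lower bounds also comes from this theory. Lempa and Saarinen (2019) restrict the times of intervention instead of the observations. Recent lower bounds for storage control, such as those of Asgari and Neely (2026), concern regret in online control.

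Closest to our observation structure is the work of Bensoussan, Çakanyıldırım and Sethi (2005, 2007) on partially observed inventories, including inventories that are seen only when empty. They establish optimal feedback policies on a space of conditional distributions. Michelusi, Badia and Zorzi (2014) optimize energy harvesting devices with a coarsely quantized battery level. Rules that switch the drift at one buffer level, and the logarithms they produce, appear in Berry and Gallager (2002) and Neely (2007). The upper bound in Theorem 4.4 uses this known mechanism. The age of a Brownian excursion is central to Azéma's martingale (Azéma and Yor, 1989) and to Parisian options (Chesney, Jeanblanc-Picqué and Yor, 1997), and our timer is a Parisian clock.

*Our contribution.* The main result is the lower bound $\sqrt{\pi\ln\rho}$, together with a policy showing that its leading constant is exact. We know of no earlier bound of this kind that covers all history-dependent policies. The proof avoids the filtering problem. While the reading does not change, the controller acts in open loop, and a correlation inequality shows that long runs of equal readings force shortfall or overflow. A test function that depends on the age of the run then gives the minimal trading volume needed to keep the runs short.

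*Outline of the paper.* Section 2 introduces the model. Section 3 treats two sensors and no sensor, and Section 4 treats one sensor. Section 5 gives two examples. The proofs are in the appendices.

## 2. The heat storage problem with level sensors

We write $[x]_0^P=\min\{P,\max\{0,x\}\}$, and $\bar\Phi$ denotes the standard normal tail function. Let $P>0$ be the capacity, $T$ the horizon and $X_0=x_0\in[0,P]$ the known initial charge. Throughout, $0<p_{\rm out}<p_{\rm in}<p_{\rm em}$.

**Assumption 2.1.** The heat balance does not depend on $P$ or $T$ and has the form $Z_t=\mu_t+\sigma_Z\xi_t$ with $\sigma_Z>0$, where

(I) $\xi_1,\xi_2,\dots$ are i.i.d. with mean $0$ and variance $1$,

(II) $(\mu_t)$ is deterministic and $\sup_t|\mu_1+\dots+\mu_t|<\infty$.

Condition (II) allows any daily profile with mean zero.

In period $t\in\{0,\dots,T-1\}$ the controller places an order $A_t\in\mathbb R$, where a negative order is a sale. The post-state and the next state are
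$$Y_t=[X_t+A_t]_0^P,\qquad X_{t+1}=[Y_t+Z_{t+1}]_0^P .$$
Let $B=\sum_tA_t^+$ and $S=\sum_tA_t^-$ be the amounts bought and sold. The *shortfall* $L$ is the total amount added by clipping at $0$, and the *overflow* $U$ is the total amount removed by clipping at $P$. Thus
$$X_T=x_0+\sum_{t=1}^TZ_t+B-S+L-U. \tag{2.1}$$
A policy is *feasible* if $X_t+A_t\in[0,P]$ always holds, as in the original model. We also admit other orders, since a controller may not know $X_t$. This only strengthens the lower bounds. All policies in our upper bounds are feasible.

Put
$$\Delta=p_{\rm in}-p_{\rm out},\qquad \rho_-=\frac{p_{\rm em}-p_{\rm in}}{\Delta},\qquad \rho_+=\frac{p_{\rm out}}{\Delta},\qquad \rho=\min\{\rho_-,\rho_+\}.$$
By (2.1), the total reward $-p_{\rm in}B+p_{\rm out}S-p_{\rm em}L+p_{\rm out}X_T$ equals $p_{\rm out}(x_0+\sum_tZ_t)$ minus the *cost*
$$\Delta\,(B+L+\rho_-L+\rho_+U). \tag{2.2}$$
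Maximizing the expected reward is therefore the same as minimizing the expected cost.

Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and an independent random seed. A *fully informed policy* may use any $\mathcal F_t$-measurable order $A_t$.

**Definition 2.2.** A *sensor at level $s$* is a set $\Gamma=(s,P]$ with $0\le s<P$, or $\Gamma=[s,P]$ with $0<s\le P$. Its reading at time $t$ is *high* if $X_t\in\Gamma$ and *low* otherwise.

a) A *$k$-sensor policy* consists of $k$ fixed sensors and orders $A_t$ that are measurable functions of $t$, the seed and all readings up to time $t$.

b) A *thermostat* is a one-sensor policy that places one constant order at every high reading and another at every low reading.

Sensors and policies may depend on $P$, $T$, $x_0$, the prices and the law of $(Z_t)$. Nothing else is observed. In particular, an indicator for an empty or a full tank counts as a sensor.

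Let $J_k$, $J_{\rm th}$ and $J_\infty$ be the infima of the expected cost over $k$-sensor policies, thermostats and fully informed policies. For each of these indices $i$, let $\underline R_i$ and $\overline R_i$ be the lower and upper limits of
$$\frac{J_i}{\Delta\sigma_Z^2T/(2P)}\qquad\text{as } P\to\infty,\quad T/P^2\to\infty, \tag{2.3}$$
where $x_0\in[0,P]$ is arbitrary.

**Remark 2.3.** A fully informed controller can replace $A_t$ by $Y_t-X_t$ without increasing the cost. Hence $J_\infty$ is the optimal cost in the model of Bäuerle and Döttling (2026). If $\xi_1$ has a density, their Theorem 3.4 shows that a two-threshold policy attains it. Moreover, $p_{\rm out}(x_0+\sum_t\mu_t)$ is negligible compared with $T/P$. Ratios of costs are thus asymptotically ratios of the prosumer's entire expected net payments.

## 3. Optimal cost with two sensors and with none

We first identify the benchmark and show that two binary readings suffice to reach it. The proofs for this section are in Appendix A.

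**Theorem 3.1.** *Under Assumption 2.1 we have $\underline R_\infty=\overline R_\infty=\underline R_2=\overline R_2=1$.*

It is enough to buy a small fraction of the capacity when the tank is empty and to sell the same amount when it is full. By this theorem, the limits in (2.3) are costs relative to the optimal fully informed policy. At the other extreme we have the following.

**Theorem 3.2.** *Under Assumption 2.1 we have $1+\rho/25\le\underline R_0\le\overline R_0\le1+\rho_-+\rho_+$.*

## 4. Optimal cost with one sensor

### 4.1. General policies

The next theorem is our main result. Its proof is in Appendix B.

**Theorem 4.1.** *Suppose Assumption 2.1 holds. There are absolute constants $c,C,\rho_0>0$ with the following properties.*

*a) For all prices with $\rho\ge\rho_0$,*
$$\sqrt{\pi\ln\rho}-C\sqrt{\ln\ln\rho}\ \le\ \underline R_1\ \le\ \overline R_1\ \le\ \sqrt{\pi\ln\rho}+C\sqrt{\ln\ln\rho}.$$
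*The upper bound is achieved by Algorithm 1 below.*

*b) For all prices, with $\omega(\rho)=\min\{\rho,\sqrt{\ln(2+\rho)}\}$,*
$$1+c\,\omega(\rho)\le\underline R_1\le\overline R_1\le1+C\,\omega(\rho).$$
*Moreover, $\overline R_1\le1+\rho$.*

The restriction to one sensor enters the lower bound in a) only through the following inequality, which holds for every capacity.

**Lemma 4.2.** *Consider a one-sensor policy with sensor $\Gamma$ at level $s$. Let $t+n\le T$, $q>0$ and $\Sigma=Z_{t+1}+\dots+Z_{t+n}$. Let $E$ be the event that $X_t,Y_t,\dots,Y_{t+n-1},X_{t+n}$ all lie in $\Gamma$, and let $U_{t,n}$ be the overflow in periods $t,\dots,t+n-1$. Then*
$$\mathbb E\,U_{t,n}\ \ge\ q\,\mathbb P(\Sigma\ge P-s+2q)\,\big(\mathbb P(E)-\mathbb P(\Sigma>q)\big).$$

### 4.2. A timer policy

For large $\rho$ we set
$$\lambda=\ln\rho,\qquad\delta=\sqrt{(\ln\lambda)/\lambda}. \tag{4.1}$$
The sensor guards the more expensive boundary, and a timer guards the other. We state the policy for $\rho=\rho_+$. For $\rho=\rho_-$ one uses its mirror image.

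**Algorithm 1 (timer policy).** Use the sensor $\Gamma=(\sigma_Z,P]$ and let $n=\lceil(1-\delta)^2P^2/(2\lambda\sigma_Z^2)\rceil$. In each period:

1. If the reading is low, buy $P/\lambda$.
2. If the reading is high and the last low reading was fewer than $n$ periods ago, do nothing.
3. Otherwise sell $\sigma_Z$.

**Remark 4.3.** The order $\sqrt{\ln\rho}$ has a simple informal explanation. After about $n$ periods the risk of an unnoticed overflow reaches $1/\rho$, so the controller must act. At that time the charge is typically only of order $P/\sqrt{\ln\rho}$. The controller therefore uses only this part of the tank, and the cost is inversely proportional to the capacity used.

### 4.3. Thermostats

The two-sensor policy behind Theorem 3.1 needs neither memory nor a clock. With one sensor, giving up both changes the order of the cost. The proof is in Appendix C.

**Theorem 4.4.** *Suppose Assumption 2.1 holds. There are absolute constants $C,\rho_0$ such that for $\rho\ge\rho_0$, with $\delta$ as in (4.1),*
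$$(1-C\delta)\ln\rho\le\underline R_{\rm th}\le\overline R_{\rm th}\le(1+C\delta)\ln\rho .$$

## 5. Examples

The prices $(p_{\rm out},p_{\rm in},p_{\rm em})=(0.4,1,3)$ of Bäuerle and Döttling (2026) give $\rho=2/3$, and hence $1<\underline R_1\le\overline R_1\le5/3$. Their Gaussian daily cycle satisfies Assumption 2.1 once its constant offset is removed. Our results then describe large tanks, not the small tank of their experiment.

For the prices $(0.999,1,3)$ we have $\rho=999$. Without a sensor the cost is more than $40$ times the optimum. The leading terms for a thermostat and for a general one-sensor policy are about $6.9$ and $4.7$. The error terms need not be small at this value of $\rho$.

## Appendix A. Proofs of the results in Section 3

The following conventions apply in all appendices.

*Scaling.* We divide all amounts of heat by $P$, so that the capacity is $1$, and put
$$\sigma=\sigma_Z/P,\qquad H=\sigma^2T .$$
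Then $Z_t=c_t-c_{t-1}+\sigma\xi_t$, where $c_0=0$ and $|c_t|\le b\sigma$ for a fixed $b$. The limit (2.3) becomes $\sigma\to0$, $H\to\infty$.

The symbol $o(\cdot)$ refers to this limit, with the prices, the law and all auxiliary parameters fixed. It is uniform in $t$, $x_0$, the sensor and, in lower bounds, the policy. The symbol $O(\cdot)$ hides absolute constants and is used for large $\rho$. When $t$ is fixed we write $\Sigma_j=Z_{t+1}+\dots+Z_{t+j}$. We use Donsker's theorem for i.i.d. variables with finite variance (Billingsley, 1999), and $W$ denotes standard Brownian motion.

*Symmetric cost.* It suffices to consider policies of finite expected cost. Then $M=B+S+L+U$ is integrable, and (2.1) gives
$$\mathbb E(B+L)=\tfrac12\mathbb EM+o(H),\qquad\mathbb E(S+U)=\tfrac12\mathbb EM+o(H). \tag{A.1}$$
By (2.2), the normalized cost of a policy is $\mathcal C/H+o(1)$, where
$$\mathcal C=\mathbb E[M+2\rho_-L+2\rho_+U].$$
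The reflection $x\mapsto1-x$ exchanges $B$ with $S$, $L$ with $U$, and high with low readings. It preserves Assumption 2.1, and it preserves $\mathcal C$ if $\rho_-$ and $\rho_+$ are exchanged. We refer to this as *symmetry*.

*Moves.* Let $\tilde X_t=X_t-c_t$ and $\tilde Y_t=Y_t-c_t$. In period $t$ the centered state makes three moves:
$$\tilde X_t\ \to\ \tilde Y_t\ \to\ \tilde Y_t+\sigma\xi_{t+1}\ \to\ \tilde X_{t+1}.$$
The second is the *noise move*. The other two are *controlled moves*. Upward controlled moves have total length at most $B+L$, and downward ones at most $S+U$. Equality holds for feasible policies. The changes of a continuous test function over all moves telescope to a bounded quantity, which is $o(H)$.

If $f\in C^2(\mathbb R)$ and $f''$ is bounded by $K$ and $K$-Lipschitz, Taylor's formula gives, uniformly in $x$,
$$\Big|\mathbb Ef(x+\sigma\xi_1)-f(x)-\tfrac{\sigma^2}2f''(x)\Big|\le K\sigma^2\,\mathbb E\big[\xi_1^2\min\{1,\sigma|\xi_1|\}\big]=o(\sigma^2). \tag{A.2}$$

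**Lemma A.1.** *Let $D$ be the total length of those parts of the segments from $X_t$ to $Y_t$, $t<T$, that lie in $[0.6,0.9]$. For every $\eta>0$ and every fully informed policy,*

*a) $H+0.1\,\mathbb ED\le(1+\eta)\mathbb EM+o(H)$,*

*b) $H-\sigma^2\sum_{t<T}\mathbb P(Y_t\in[0.7,0.8])\le0.95\,\mathbb EM+o(H)$.*

*Proof.* a) Choose a smooth $f$ that equals $(x-\frac12)^2$ near $[0,1]$, such that $|f'|\le1+\eta$ and $f''$ has compact support. By (A.2) the noise moves contribute $H+o(H)$ in expectation. For small $\sigma$ we have $|f'|\le0.9$ within distance $b\sigma$ of $[0.6,0.9]$. So the controlled moves contribute at least $-(1+\eta)M+0.1D$. The two contributions add up to $o(H)$.

b) Choose a smooth, compactly supported $f''$ with values in $[0,2]$ that equals $2$ near $[0,0.7]\cup[0.8,1]$ and has integral at most $1.9$. It has a primitive with $|f'|\le0.95$. Now argue as in a). ∎

**Lemma A.2.** *Fix $\varepsilon>0$. Suppose a feasible policy buys $\varepsilon$ whenever $X_t=0$, and $\mathbb EB/H$ stays bounded. Then $\mathbb EL=o(H)$.*

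*Proof.* A shortfall in period $t$ is at most $|Z_{t+1}|$ and leaves $X_{t+1}=0$. So at most $B/\varepsilon+1$ periods have a shortfall. For every $\eta>0$ it follows that
$$L\le\eta\,(B/\varepsilon+1)+\eta^{-1}\sum_{t=1}^TZ_t^2\mathbf 1_{\{|Z_t|>\eta\}} .$$
Since $|Z_t|\le\sigma(2b+|\xi_t|)$, the sum has expectation $o(H)$. Let $\eta\to0$. ∎

*Proof of Theorem 3.1.* Lemma A.1 a) gives $\underline R_\infty\ge1$.

Fix $\varepsilon\in(0,\frac12)$. Buy $\varepsilon$ if $X_t=0$, sell $\varepsilon$ if $X_t=1$, and otherwise do nothing. This is a feasible two-sensor policy. Every noise move raises $(x-\frac12)^2$ by $\sigma^2$ in expectation. Every controlled move is directed towards $\frac12$ and stays at distance at least $\frac12-\varepsilon-b\sigma$ from it. Hence
$$(1-2\varepsilon-2b\sigma)\,\mathbb EM\le H+o(H). \tag{A.3}$$
By Lemma A.2 and symmetry, $\mathbb EL$ and $\mathbb EU$ are $o(H)$. Thus $\overline R_2\le1/(1-2\varepsilon)$. Let $\varepsilon\to0$ and use $J_\infty\le J_2$. ∎

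Inequality (A.3) remains valid if either trading rule is dropped, or both. If we keep only the purchases, one sensor suffices, $\mathbb EL=o(H)$, and $\mathbb EU=\frac12\mathbb EM+o(H)$ by (A.1). Together with symmetry this gives
$$\overline R_1\le1+\rho. \tag{A.4}$$

*Proof of Theorem 3.2.* For the policy that never trades, (A.1) and (A.3) give the upper bound.

Without a sensor the orders depend only on time and the seed. Consider a window of $n=\lceil\sigma^{-2}\rceil$ periods and let $w$ be the sum of its orders. Shortfall plus overflow in the window is at least $|w+\Sigma_n|-1$. By the central limit theorem this is at least $1$ with probability at least $\bar\Phi(2)-o(1)$, whatever $w$ is. There are $H-o(H)$ disjoint windows. With Lemma A.1 a) we get $\underline R_0\ge1+2\bar\Phi(2)\rho\ge1+\rho/25$. ∎

## Appendix B. Proof of Theorem 4.1

We use Harris's inequality (Harris, 1960; Esary, Proschan and Walkup, 1967). It states that $\mathbb P(E\cap F)\ge\mathbb P(E)\mathbb P(F)$ if the indicators of $E$ and $F$ are coordinatewise non-decreasing functions of finitely many independent real random variables.

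*Proof of Lemma 4.2.* By scaling let $P=1$. Condition on $\mathcal F_t$. It suffices to prove the conditional inequality when $X_t\in\Gamma$.

Let $a_0,\dots,a_{n-1}$ be the orders that the policy would place in periods $t,\dots,t+n-1$ if all readings from time $t$ on were high. They are $\mathcal F_t$-measurable. Run an auxiliary system from $X_t$ with these fixed orders. It agrees with the true system up to and including its first state or post-state outside $\Gamma$. So $E$ is the event that the auxiliary system stays in $\Gamma$. Clipping is monotone, and hence $\mathbf 1_E$ is non-decreasing in $Z_{t+1},\dots,Z_{t+n}$.

Put $w=X_t+\sum_ja_j$. On $E$ there is no shortfall, because $0\notin\Gamma$. Therefore
$$s\le X_{t+n}=w+\Sigma-U_{t,n}\le1\qquad\text{on }E.$$
If $w<s-q$, then $E\subseteq\{\Sigma>q\}$ and the claimed lower bound is non-positive. If $w\ge s-q$, then $U_{t,n}\ge q$ on $E\cap\{\Sigma\ge1-s+2q\}$. Harris's inequality now gives
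$$\mathbb E[U_{t,n}\mid\mathcal F_t]\ge q\,\mathbb P(\Sigma\ge1-s+2q)\,\mathbb P(E\mid\mathcal F_t).$$
Taking expectations proves the lemma. ∎

For $y\ge0$ and $r>0$ define
$$\psi(y,r)=\int_0^r\big(1-2\bar\Phi(y/\sqrt v)\big)\,dv,\qquad m(r)=\sqrt{8r/\pi}.$$
By the reflection principle, $\psi(y,r)$ is the expected minimum of $r$ and the first zero of $y+W$. We have $\psi(0,r)=0$, and differentiation gives
$$0\le\psi_y(y,r)\le\psi_y(0,r)=m(r),\qquad\psi_{yy}=-4\bar\Phi(y/\sqrt r),\qquad\psi_r=1-2\bar\Phi(y/\sqrt r). \tag{B.1}$$

In the proof of part a), $\rho$ is large, $\lambda$ and $\delta$ are as in (4.1), and $\varepsilon=1/\lambda$. Note that $\lambda^{-1/2}\le\delta\le\frac13$ and that $\rho^\delta=e^{\sqrt{\lambda\ln\lambda}}$ grows faster than every power of $\lambda$.

### The lower bound in a)

Fix a one-sensor policy with sensor $\Gamma$ at level $s$. Put
$$d_+=1-s,\qquad d_-=s,\qquad\tau_\pm=\frac{(d_\pm+3\delta)^2}{2\lambda},\qquad n_\pm=\lceil\tau_\pm/\sigma^2\rceil .$$
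Both $\tau_\pm$ lie in $[9\delta^2/(2\lambda),\,2/\lambda]$. This makes all estimates below uniform in $s$.

*Step 1: long runs cause shortfall or overflow.* Let $E_t^+$ be the event of Lemma 4.2 with $n=n_+$. Let $E_t^-$ be the corresponding event for the complement of $\Gamma$ with $n=n_-$. Set
$$\alpha=\bar\Phi\Big(\frac{\delta\sqrt{2\lambda}}{1+3\delta}\Big),\qquad\beta=\bar\Phi\Big(\frac{1+2\delta}{1+3\delta}\sqrt{2\lambda}\Big).$$
Since $d_+\le1$, the central limit theorem gives
$$\mathbb P(\Sigma_{n_+}>\delta)\le\alpha+o(1),\qquad\mathbb P(\Sigma_{n_+}\ge d_++2\delta)\ge\beta-o(1).$$
Apply Lemma 4.2 with $q=\delta$ and sum over $t$. We have $\sum_tU_{t,n_+}\le n_+U$, and $\sigma^2n_+\le\frac12$ for small $\sigma$. Adding the symmetric estimate gives
$$\sigma^2\sum_t\mathbb P(E_t^+)+\sigma^2\sum_t\mathbb P(E_t^-)\le2\alpha H+\frac{\mathbb E(L+U)}{\delta\beta}+o(H). \tag{B.2}$$
The Gaussian tail bounds and $\big(\frac{1+2\delta}{1+3\delta}\big)^2\le1-\frac\delta2$ show that, for large $\rho$,
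$$\alpha\le\lambda^{-1/(1+3\delta)^2}\le\delta,\qquad\frac1{\delta\beta}=O\big(\lambda\rho^{1-\delta/2}\big). \tag{B.3}$$

*Step 2: a test function with a counter.* We follow $z$, the centered state minus $s$, through all moves. Divide the line into the zone $+$ where $z>\varepsilon$, the zone $-$ where $z<-\varepsilon$, and the *strip* $|z|\le\varepsilon$.

A counter $a$ starts at $0$. It is reset to $0$ by every move that ends in a different one of these three sets. It increases by one at every noise move that starts and ends in the same zone $\pm$. Otherwise it is unchanged. Define
$$r_\pm(a)=(1+\delta)\tau_\pm-\sigma^2\min\{a,n_\pm+1\},\qquad m_\pm=m(r_\pm(0)).$$
For small $\sigma$ we have $r_\pm(a)\ge\delta\tau_\pm/2$. Our test function is
$$G(z,a)=\begin{cases}z^2,&|z|\le\varepsilon,\\[2pt] \varepsilon^2+(2\varepsilon+m_\pm)y-\psi(y,r_\pm(a)),&y:=\pm z-\varepsilon>0.\end{cases}$$
It is continuous in $z$ and does not depend on $a$ in the strip. It is bounded on $|z|\le2$, uniformly in $a$. By (B.1) its slopes in $z$ lie in $[-(2\varepsilon+m_-),\,2\varepsilon+m_+]$.

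*Step 3: controlled moves.* Along a controlled move, evaluate $G$ with the old counter until the strip is reached and with counter $0$ afterwards. This is a continuous function of the position with the slope bounds just stated. So all controlled moves together change $G$ by at least
$$-(2\varepsilon+m_-)(B+L)-(2\varepsilon+m_+)(S+U).$$
By (A.1) the expectation of this bound is $-K\,\mathbb EM+o(H)$, where
$$K=2\varepsilon+\frac{m_++m_-}2=\frac2\lambda+\frac{\sqrt{1+\delta}\,(1+6\delta)}{\sqrt{\pi\lambda}}=\frac{1+O(\delta)}{\sqrt{\pi\lambda}}. \tag{B.4}$$
The position of the sensor has dropped out, because $d_++d_-=1$.

*Step 4: noise moves.* Call a period *old* if its noise move starts in a zone $\pm$ with counter $a>n_\pm$. We claim that the conditional expectation of the change of $G$ in the noise move of period $t$ is at least
$$\sigma^2\mathbf 1_{\{t\text{ is not old}\}}-o(\sigma^2). \tag{B.5}$$

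By (B.1), $G(\cdot,0)$ is $C^2$. Its second derivative is bounded, Lipschitz and equal to $2$ in the strip. If the move starts in the strip, the new value is $G(z+\sigma\xi_{t+1},0)$, and (B.5) follows from (A.2).

By symmetry it remains to treat a start at $z=\varepsilon+y$ with $y>0$ and counter $a$. Put $r=r_+(a)$ and $r'=r_+(a+1)$. The new value is $g(z+\sigma\xi_{t+1})$, where $g=G(\cdot,0)$ on $(-\infty,\varepsilon]$ and $g=G(\cdot,a+1)$ on $(\varepsilon,\infty)$. By (B.1) the function
$$x\mapsto g(x)-\big(m_+-m(r')\big)(x-\varepsilon)^+$$
is $C^2$. Its second derivative is bounded and Lipschitz uniformly in $a$, since $r'$ is bounded away from $0$. The subtracted term is convex, since $m(r')\le m_+$. We apply (A.2) to the smooth part and Jensen's inequality to the convex part. This yields
$$\mathbb E\,g(z+\sigma\xi_1)\ge g(z)+2\sigma^2\bar\Phi(y/\sqrt{r'})-o(\sigma^2).$$
Furthermore, $g(z)-G(z,a)=\psi(y,r)-\psi(y,r')$. This difference is $0$ if $a>n_+$. If $a\le n_+$, then $r-r'=\sigma^2$, and by (B.1) it equals
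$$\sigma^2\big(1-2\bar\Phi(y/\sqrt{r'})\big)+o(\sigma^2),$$
uniformly in $y$. Adding the two contributions proves (B.5).

*Step 5: conclusion.* Suppose period $t$ is old in zone $\pm$. Then the centered state has been in this zone since before time $t-n_\pm$. For $b\sigma<\varepsilon$ this implies the event $E^\pm_{t-n_\pm}$. The changes of $G$ telescope to $o(H)$. So Steps 3 and 4, together with (B.2) and $\alpha\le\delta$, give
$$(1-2\delta)H\le K\,\mathbb EM+\frac{\mathbb E(L+U)}{\delta\beta}+o(H).$$
By (B.3) and (B.4) we have $1/(\delta\beta)\le2\rho K$ for large $\rho$. The right-hand side is then at most $K\mathcal C+o(H)$. Hence
$$\underline R_1\ge\frac{1-2\delta}K=\sqrt{\pi\lambda}\,(1-O(\delta))=\sqrt{\pi\lambda}-O(\sqrt{\ln\lambda}).\qquad∎$$

### The upper bound in a)

By symmetry let $\rho=\rho_+$. After scaling, Algorithm 1 uses $\Gamma=(\sigma,1]$, buys $\varepsilon$, sells $\sigma$, and waits $n=\lceil\tau/\sigma^2\rceil$ periods, where $\tau=(1-\delta)^2/(2\lambda)$. It is feasible for small $\sigma$.

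Let $W^*=\max_{v\le\tau}W_v$. We have $\mathbb P(W^*\ge x)\le e^{-x^2/(2\tau)}$ for $x\ge0$, and $(1-\varepsilon)^2/(2\tau)\ge(1+\delta)\lambda$ for large $\rho$. Thus
$$\mathbb P(\varepsilon+W^*\ge1)\le\rho^{-1-\delta},\qquad\mathbb E(\varepsilon+W^*-1)^+\le\rho^{-1-\delta}. \tag{B.6}$$

Let the policy run beyond $T$. A *cycle* starts at a low reading and ends at the next one. Consider a cycle that starts at time $t$ and has length $\nu$. Then $Y_t\in[\varepsilon,\varepsilon+\sigma]$. The estimates in Steps 1 and 2 are conditional on $\mathcal F_t$ and uniform in the past.

*Step 1: length of a cycle.* For $j\le n$, the state $X_{t+j}$ equals $Y_t+\Sigma_j$ as long as this walk stays in $(\sigma,1)$. So $\min\{\nu,n\}$ is at least the minimum of $n$ and the exit time of the walk. The walk differs from $\varepsilon+\sigma(\xi_{t+1}+\dots+\xi_{t+j})$ by at most $(2b+1)\sigma$. Donsker's theorem and (B.6) give
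$$\sigma^2\,\mathbb E[\min\{\nu,n\}\mid\mathcal F_t]\ge\ell-o(1),\qquad\ell:=\psi(\varepsilon,\tau)-\tau\rho^{-1-\delta}.$$
By (B.1) we have $\psi(\varepsilon,\tau)\ge m(\tau)\varepsilon-\varepsilon^2$. Therefore
$$\ell\ge\frac{2\varepsilon}{\sqrt{\pi\lambda}}\,(1-O(\delta)).$$

*Step 2: overflow in a cycle.* A shortfall ends the cycle. Evaluating the heat balance at the last overflow shows that the overflow during the waiting phase is at most $(Y_t+\max_{j\le n}\Sigma_j-1)^+$. Doob's $L^2$ inequality gives uniform integrability. By Donsker's theorem and (B.6), its expectation is at most $\rho^{-1-\delta}+o(1)$.

If a selling phase follows, let $\zeta$ be its length. The phase can outlast a block of $\lceil2/\sigma\rceil$ periods only if the heat balances in the block add up to at least $1$. By Chebyshev's inequality this has probability at most $\frac12$ for small $\sigma$. So $\mathbb E\zeta\le2\lceil2/\sigma\rceil$, conditionally on the start of the phase.

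The overflow in the selling phase is at most the largest partial sum of the heat balances in the phase. By Doob's inequality and Wald's identity, its expectation is at most
$$2b\sigma+2\sigma\sqrt{\mathbb E\zeta}=o(1).$$
The same bound applies to the selling phase before the first low reading.

*Step 3: conclusion.* Let $N$ be the number of cycles that start before $T$, and let $\nu_1,\nu_2,\dots$ be their lengths. The event $\{N\ge i\}$ is known at the start of cycle $i$, and $\sum_{i\le N}\min\{\nu_i,n\}\le T+n$. Steps 1 and 2 therefore give
$$\mathbb EN\le H/\ell+o(H),\qquad\mathbb EB=\varepsilon\,\mathbb EN,\qquad\mathbb EU\le\rho^{-1-\delta}H/\ell+o(H).$$
By Lemma A.2, $\mathbb EL=o(H)$. So (A.1) gives $\mathcal C=2\mathbb EB+2\rho\,\mathbb EU+o(H)$, and
$$\overline R_1\le\frac{2(\varepsilon+\rho^{-\delta})}{\ell}\le\sqrt{\pi\lambda}\,(1+O(\delta)).\qquad∎$$

### Part b)

For large $\rho$ the two bounds follow from a). In view of (A.4), it remains to show $\underline R_1\ge1+c\min\{1,\rho\}$.

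By symmetry we may assume $\Gamma\supseteq(\frac12,1]$. We may also assume $\mathbb EM\le1.01H$, since otherwise $\mathcal C\ge1.01H$. With $I=[0.7,0.8]$, Lemma A.1 b) then gives
$$\sigma^2\sum_{t<T}\mathbb P(Y_t\in I)\ge0.04H-o(H). \tag{B.7}$$

Let $n=\lceil\sigma^{-2}\rceil$ and $t\le T-n$. Condition on $\mathcal F_t$ and suppose $Y_t\in I$. Let $a_1,\dots,a_{n-1}$ be the orders that would be placed in periods $t+1,\dots,t+n-1$ if all further readings were high. We distinguish two cases.

*Case 1: $\sum_j|a_j|\le0.05$.* On the event $\{\min_{j\le n}\Sigma_j\ge-0.05,\ \Sigma_n\ge0.45\}$ the overflow in the window is at least $0.05$. Suppose it were smaller. Then, by induction, all later states in the window are at least $0.55$, all readings are high, and the orders are the $a_j$. This gives $X_{t+n}\ge0.7+0.45-0.05-0.05>1$, which is impossible.

*Case 2: $\sum_j|a_j|>0.05$.* On the event $\{\max_{j\le n}|\Sigma_j|\le0.05\}$ the state stays in $[0.6,0.9]$, with high readings, until an order volume of $0.05$ has been executed. So the window contributes at least $0.05$ to $D$.

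By Donsker's theorem, both events have probability at least some absolute $c_0>0$ for small $\sigma$. Each period lies in at most $n$ windows. Summing over $t$ and using (B.7) gives $\mathbb E(D+U)\ge c_1H-o(H)$ with $c_1=0.002\,c_0$. By Lemma A.1 a), for every $\eta>0$,
$$\mathcal C\ge\mathbb EM+2\rho\,\mathbb EU\ge\big(1+c_1\min\{0.1,2\rho\}-1.01\eta\big)H-o(H).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.4

Again $\rho$ is large, and $\lambda,\delta$ are as in (4.1).

*Step 1: lower bound.* Fix a thermostat with sensor at level $s$. Let $T_+$ and $T_-$ be the numbers of high and low readings before time $T$. With $d_+=1-s$ and $d_-=s$, put
$$\eta=\lambda^{-3},\qquad u_\pm=\frac{(1-\delta)\lambda}{2(d_\pm+\delta)}\in[1,\lambda^{3/2}].$$
We claim that
$$(1-\delta)\sigma^2\,\mathbb ET_+\le\frac{\mathbb ES}{u_+}+O(\eta)\,\mathbb EM+2\rho^{1-\delta}\,\mathbb EU+o(H). \tag{C.1}$$
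Write $u=u_+$. If the thermostat sells at least $u\sigma^2$ at a high reading, then $S\ge u\sigma^2T_+$ and (C.1) holds.

Otherwise choose a smooth $\varphi$ with values in $[0,1]$ that equals $1$ on $[s-\eta,1+\eta]$ and vanishes outside $[s-2\eta,1+2\eta]$. Define $f$ by
$$f''(x)=2\varphi(x)e^{2u(x-s)},\qquad f=0\text{ on }(-\infty,s-2\eta].$$
This function is convex and non-decreasing. On $[s-\eta,1+\eta]$, $f''$ is increasing and $f'(x)\le4\eta+(e^{2u(x-s)}-1)/u$. Hence on this interval
$$\tfrac12f''-uf'\ge1-4\eta u\ge1-\delta .$$
Moreover, $f'=O(\eta)$ on $(-\infty,s+\eta]$, and $f'\le4\eta+e^{2u(d_++2\eta)}\le2\rho^{1-\delta}$ everywhere.

At a high reading we have $Y_t\ge X_t-u\sigma^2$. By (A.2), the order and the noise move together raise $f$ by at least $(1-\delta)\sigma^2-o(\sigma^2)$ in expectation. At a low reading the order lowers $f$ by at most $O(\eta)A_t^-$, and the noise move does not lower it in expectation. The moves caused by shortfall do not lower $f$. Those caused by overflow lower it by at most $2\rho^{1-\delta}U$ in total. Telescoping proves (C.1).

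Now add the symmetric inequality for $T_-$. By (A.1), both $\mathbb ES$ and $\mathbb EB$ are at most $\frac12\mathbb EM+o(H)$. We obtain
$$(1-\delta)H\le\Big(\frac{1+2\delta}{(1-\delta)\lambda}+O(\eta)\Big)\mathbb EM+2\rho^{1-\delta}\,\mathbb E(L+U)+o(H)\le\frac{1+O(\delta)}\lambda\,\mathcal C+o(H).$$
This is the lower bound.

*Step 2: upper bound.* By symmetry let $\rho=\rho_+$. Put $\varepsilon=1/\lambda$ and $u=(1+\delta)\lambda/2$. Use $\Gamma=(\sigma,1]$, buy $\varepsilon$ at a low reading, and sell $u\sigma^2$ at a high reading. This is feasible for small $\sigma$. Choose a smooth, increasing, convex $f$ such that $f'(x)=e^{2ux}$ on $[-1,2]$ and $f''$ has compact support.

At a high reading, the order and the noise move together change $f$ by $o(\sigma^2)$ in expectation, because $\frac12f''=uf'$ on $[-1,2]$. At a low reading they raise it by at most $2\varepsilon e^{4u\varepsilon}$ in expectation for small $\sigma$. Shortfall raises $f$ by at most $e^{4u\varepsilon}L$, and overflow lowers it by at least $e^{2u(1-\varepsilon)}U$. Telescoping, (A.1) and $S\le uH$ give
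$$e^{2u(1-\varepsilon)}\,\mathbb EU\le2e^{4u\varepsilon}\,\mathbb E(B+L)+o(H)\le2e^{4u\varepsilon}(uH+\mathbb EU)+o(H).$$
Since $u\varepsilon\le1$ and $e^{2u}=\rho^{1+\delta}$, it follows that $\mathbb EU\le O(\lambda\rho^{-1-\delta})H+o(H)$. In particular $\mathbb EB/H$ stays bounded, and Lemma A.2 gives $\mathbb EL=o(H)$. Finally,
$$\mathcal C=2\,\mathbb E(S+U)+2\rho\,\mathbb EU+o(H)\le(1+O(\delta))\lambda H+o(H).\qquad∎$$
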